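\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corol}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Om}{\Omega}
\newcommand{\lb}{\lambda}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf A local proof of generic controllability\\ for the bilinear Schr\"odinger equation}
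\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mason and Sigalotti showed that the sufficient conditions of Chambrion, Mason, Sigalotti and Boscain for the approximate controllability of a bilinear Schr\"odinger equation are generic in the uncontrolled potential $V$ and in the controlled potential $W$. We give a short proof that uses only the first-order perturbation formulas for eigenvalues and eigenfunctions. The setting is theirs: bounded potentials on a bounded domain, or locally bounded potentials on $\R^d$ with a confining total potential and $W$ of at most exponential growth. If the set of control values has nonempty interior, approximate controllability is generic in $V$ for every non-constant $W$, and generic in $W$ for every $V$. The fixed potential is no longer required to be absolutely continuous.
\end{abstract}

\section{Introduction}

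We study the control system
\begin{equation}\label{eq:main}
i\,\partial_t\psi=(-\Delta+V(x)+u(t)W(x))\psi,\qquad u(t)\in U\subset\R,
\end{equation}
with real potentials $V$ and $W$, in two situations. In the first, $\Om\subset\R^d$ is a bounded domain, the potentials are bounded and $\psi$ satisfies Dirichlet conditions. In the second, $\Om=\R^d$, the potentials are locally bounded, $W$ grows at most exponentially, and $V$ and $V+uW$, $u\in U$, tend to $+\infty$ at infinity.

Chambrion, Mason, Sigalotti and Boscain \cite{CMSB} proved that, if $U$ contains an interval $[0,\delta)$, two spectral conditions imply the approximate controllability of \eqref{eq:main}. The gaps in the spectrum of $-\Delta+V$ should be rationally independent, and $W$ should connect all the eigenfunctions. Other sufficient conditions are given in \cite{BCCS,Ner}.

Our subject is the theorem of Mason and Sigalotti \cite{MS} that the conditions of \cite{CMSB} are generic in the $L^\infty$ topology. They are generic in the pair $(V,W)$; in $V$, when $W$ is non-constant, absolutely continuous and dominated by $1+|V|$; and in $W$, after a shift of the control, when $V$ is absolutely continuous and $U$ has nonempty interior. Chitour and Sigalotti \cite{CS} removed regularity assumptions from these results in dimension one. Nersesyan \cite{Ner} obtained generic controllability in $W$ for smooth data on smooth bounded domains. Rational independence of the spectrum has also been studied for generic domains \cite{PS} and for generic metrics \cite{FHL}.

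The proof in \cite{MS} is global. Infinite potential walls reduce the problem to a small box. Suitable examples are constructed on the box, and their properties are carried back along analytic paths of operators with simple spectrum, whose existence rests on a theorem of Teytel \cite{Tey}. The proof of the rational independence of squared eigenfunctions in \cite{Ner}, which is inspired by \cite{PS}, also uses such paths.

The proof given here stays near the given potential and consists of two computations with the eigenpairs $(\lb_j,\phi_j)$ of $-\Delta+V$.
\begin{itemize}
\item If a relation $\sum q_j\lb_j=0$ holds on an open set of potentials, then $\sum q_j\phi_j^2=0$ there. Differentiating this in a rapidly oscillating direction gives $\sum q_j\lb_j\phi_j^2=0$. By iteration, $q=0$.
\item If $\int W\phi_1\phi_k$ vanishes together with its derivative in $V$, then an auxiliary function $g$ solves $\dive(\phi_1\phi_k\nabla g)=0$. An integration by parts shows that $g$ is constant, and then so is $W$. The same computation covers the variation of $W$ for fixed $V$.
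\end{itemize}
No singular limit, model example, analytic continuation or reordering of the spectrum is needed. The genericity statements rely only on the textbook facts listed in Section~\ref{ss:facts}; as in \cite{MS}, the criterion of \cite{CMSB} then turns them into controllability. We obtain the three results of \cite{MS} in every dimension, without the assumptions of absolute continuity and domination. We also find that, generically, $W$ couples the ground state directly to every other eigenfunction.

Several ingredients are borrowed. The proof of generic simplicity is that of Albert \cite{Alb}, in a form found in \cite{CH}. The weighted estimate in Lemma~\ref{lem:beta} is Agmon's \cite{Agm}. Differentiating eigenvalues to reach a relation between squared eigenfunctions is a standard step; see \cite{Ner}. In dimension one, an induction on powers of the eigenvalues followed by a Vandermonde argument appears in Valeev \cite[Theorem~4.1]{Val}, who builds on earlier work with Ilyasov; there the induction step comes from an ordinary differential equation. Lemma~\ref{lem:osc} is a localized one-particle analogue of the expansion of the static response function at large wave number, known in physics \cite{Hol}. Lemma~\ref{lem:rigid} uses the classical ground state substitution, in the manner of the Liouville theorem of \cite{BCN}.

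Section~\ref{s:frame} contains the definitions and the preliminary facts. Section~\ref{s:pair} treats non-resonance and genericity in the pair $(V,W)$. Section~\ref{s:single} treats each potential separately, and Section~\ref{s:concl} concludes. Statements of \cite{MS} are numbered as in its arXiv version.

\section{Mathematical framework}\label{s:frame}

\subsection{Notation and solutions}

Throughout, $d\ge1$ and $\Om$ is either $\R^d$ or a nonempty bounded connected open subset of $\R^d$, with no assumption on its boundary. Potentials are real-valued, and ``constant'' means constant almost everywhere. If $\Om$ is bounded, set $\cV=\cW=L^\infty(\Om)$. If $\Om=\R^d$, set
\begin{align*}
\cV&=\{V\in L^\infty_\loc \mid V(x)\to+\infty\text{ as }|x|\to\infty\},\\
\cW&=\{W\in L^\infty_\loc \mid |W(x)|\le Ce^{\alpha|x|}\text{ for some }C,\alpha>0\}.
\end{align*}
Let $\cZ(U)$ be the set of $(V,W)\in\cV\times\cW$ such that $V+uW\in\cV$ for all $u\in U$.

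For $V\in\cV$, let $H_V=-\Delta+V$ be the self-adjoint operator with form domain
\[
\cD=\Big\{y\in H^1_0(\Om)\ \Big|\ \|y\|_\cD^2:=\int|\nabla y|^2+(1+|V|)|y|^2<\infty\Big\}.
\]
The space $C_c^\infty(\Om)$ is dense in $\cD$, and $\cD$ embeds compactly in $L^2(\Om)$. We write $\lb_1(V)\le\lb_2(V)\le\cdots$ for the eigenvalues of $H_V$ and $(\phi_j(V))_{j\ge1}$ for an orthonormal basis of corresponding real eigenfunctions. The bracket $\scal{\cdot}{\cdot}$, antilinear in its first argument, denotes the $L^2$ product and also the duality between $\cD$ and its antidual $\cD^*$. Integrals are over $\Om$.

For $(V,W)\in\cZ(U)$ and a piecewise constant control, the propagator of \eqref{eq:main} is a finite product of operators $e^{-itH_{V+uW}}$. The system is \emph{approximately controllable in the sense of density matrices} if, given unitarily equivalent nonnegative operators $\rho_0,\rho_1$ of trace one and $\varepsilon>0$, some propagator $\mathbf U$ satisfies $\|\rho_1-\mathbf U\rho_0\mathbf U^*\|<\varepsilon$ in operator norm.

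A sequence is \emph{non-resonant} if its terms are linearly independent over $\Q$. A square matrix is \emph{connected} if any two indices are joined by a chain of nonzero entries.

\subsection{Basic facts}\label{ss:facts}

The following criterion is the link with control theory. It plays no part in the proofs of genericity.

\begin{theorem}[{\cite[Theorems 3.4 and 5.2]{CMSB}}]\label{th:crit}
Let $(V,W)\in\cZ(U)$ and $[0,\delta)\subset U$ for some $\delta>0$. Suppose that
\begin{enumerate}
\item[(i)] the sequence $(\lb_{j+1}(V)-\lb_j(V))_{j\ge1}$ is non-resonant;
\item[(ii)] for some bijection $\sigma$ of $\N$, the matrix $\big(\int W\phi_{\sigma(j)}(V)\phi_{\sigma(k)}(V)\big)_{j,k=1}^n$ is connected for infinitely many $n$.
\end{enumerate}
Then \eqref{eq:main} is approximately controllable in the sense of density matrices.
\end{theorem}

We use the following classical facts; see \cite[Chapters 8 and 9]{GT}, \cite[Chapter XIII]{RS} and \cite[Chapter VII]{Kato}. Unless stated otherwise, a perturbation $h$ is a real element of $L^\infty(\Om)$.

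\begin{enumerate}
\item[(F1)] If $y\in H^1_\loc$ and $(-\Delta+V-\lb)y\in L^\infty_\loc$, then $y\in W^{2,p}_\loc$ for all $p<\infty$; in particular $y\in C^1(\Om)$. An eigenfunction cannot vanish on a nonempty open set. The eigenvalue $\lb_1$ is simple, and we may take $\phi_1>0$ in $\Om$.
\item[(F2)] One has $|\lb_j(V+h)-\lb_j(V)|\le\|h\|_\infty$. If $\lb$ is an eigenvalue of $H_V$ of multiplicity $m$, the $m$ eigenvalues of $H_{V+th}$ near $\lb$ are $\lb+t\nu_i+o(t)$, where $\nu_1,\dots,\nu_m$ are the eigenvalues of the quadratic form $\int h|y|^2$ on the eigenspace.
\item[(F3)] If $\lb_j(V)$ is simple, the sign of $\phi_j(V+h)$ can be chosen for small $h$ so that it depends continuously on $h$ in $L^2$. The derivatives of $\lb_j(V+th)$ and, in $L^2$, of $\phi_j(V+th)$ at $t=0$ are
\[
\dot\lb_j=\int h\phi_j^2,\qquad \dot\phi_j=-R_j(h\phi_j),\qquad\text{where }R_jf=\sum_{i\ne j}\frac{\scal{\phi_i}{f}}{\lb_i-\lb_j}\,\phi_i .
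\]
\end{enumerate}
The operator $R_j$ is symmetric and bounded from $\cD^*$ to $\cD$. Its product with $H_V-\lb_j$, in either order, is the projection $y\mapsto y-\scal{\phi_j}{y}\phi_j$.

When $k\ge2$ and $\lb_k(V)$ is simple, we set, with signs chosen locally as in (F3),
\[
\beta_k(V,W)=\int W\phi_1(V)\phi_k(V).
\]

\begin{lem}\label{lem:beta}
Let $(V,W)\in\cV\times\cW$. Then $W\phi_j(V)\in L^2$ for every $j$. If $k\geq2$ and $\lb_k(V)$ is simple, then $\beta_k$ is continuous at $(V,W)$ under bounded perturbations, and for $s\in\R$
\begin{equation}\label{eq:dbeta}
\frac{d}{dt}\Big|_{t=0}\beta_k(V+th,W+tsh)=\int h\,(s\phi_1\phi_k-\phi_1a-\phi_kb),
\end{equation}
where $a=R_1(W\phi_k)$ and $b=R_k(W\phi_1)$.
\end{lem}

\begin{proof}
We first show that $W\phi_j(V+h)$ is bounded in $L^2$ for $\|h\|_\infty\le1$. Only the case $\Om=\R^d$, $|W|\le Ce^{\alpha|x|}$, needs an argument. Let $(\lb,\phi)$ be the $j$th eigenpair of $H_{V+h}$ and let $\rho=\min(\alpha|x|,N)$. Testing the eigenvalue equation with $e^{2\rho}\phi$ gives
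\[
\int(V+h-\lb-\alpha^2)e^{2\rho}\phi^2\le-\int|\nabla(e^\rho\phi)|^2\le0 .
\]
There are $r$ and $M$, independent of $h$ and $N$, such that $V+h-\lb-\alpha^2$ is at least $1$ for $|x|>r$ and at least $-M$ for $|x|\le r$. Hence $\int_{|x|>r}e^{2\rho}\phi^2\le Me^{2\alpha r}$, and the bound follows as $N\to\infty$.

Now let $(V',W')$ tend to $(V,W)$ in the $L^\infty$ distance, and write $\phi_j'=\phi_j(V')$. Then
\[
\beta_k(V',W')-\beta_k(V,W)=\int(W'-W)\phi_1'\phi_k'+\scal{\phi_1'-\phi_1}{W\phi_k'}+\scal{W\phi_1}{\phi_k'-\phi_k}.
\]
Since $W\phi_k'$ is bounded in $L^2$ and converges in $L^2_\loc$, it converges weakly in $L^2$ to $W\phi_k$. Both continuity and \eqref{eq:dbeta} now follow from (F3) and the symmetry of $R_1$ and $R_k$.
\end{proof}

\subsection{Topologies and genericity}

We give $\cV$, $\cW$ and $\cV\times\cW$ the $L^\infty$ topology. A subset of one of these spaces that is stable under bounded perturbations is a disjoint union of open copies of a Banach space. It is therefore open, and it is a Baire space. This applies to $\cZ(U)$ and to its sections
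\[
\cV(W,U)=\{V\mid(V,W)\in\cZ(U)\},\qquad \cW(V,U)=\{W\mid(V,W)\in\cZ(U)\}.
\]
A property is \emph{generic} if it holds on a countable intersection of open dense sets. Genericity passes to open subsets. More generally, it is preserved by taking preimages under a continuous open map, since the preimage of an open dense set is then open and dense.

\begin{defn}[\cite{MS}]
The triple $(\Om,V,W)$ is \emph{fit for control} if conditions (i) and (ii) of Theorem~\ref{th:crit} hold. For $(V,W)\in\cZ(U)$, the quadruple $(\Om,V,W,U)$ is \emph{effective} if $(\Om,V+uW,W)$ is fit for control for some $u$ and $\delta>0$ with $[u,u+\delta)\subset U$.
\end{defn}

By Theorem~\ref{th:crit} applied to $V+uW$ and $U-u$, an effective quadruple is approximately controllable in the sense of density matrices.

We shall work with a stronger condition on $(V,W)$:
\begin{equation}\tag{$\star$}\label{star}
(\lb_j(V))_{j\ge1}\text{ is non-resonant, and }\beta_k(V,W)\ne0\text{ for all }k\ge2 .
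\end{equation}
It implies that $(\Om,V,W)$ is fit for control. Indeed, a nontrivial rational combination of the gaps is a nontrivial rational combination of the eigenvalues, and (ii) holds with $\sigma$ the identity because every index is joined to $1$. The pairs satisfying \eqref{star} are those for which $V\in\cO_q$ for all $q\in\bigcup_K(\Q^K\setminus\{0\})$ and $(V,W)\in\cC_k$ for all $k\ge2$, where
\begin{align*}
\cO_q&=\Big\{V\in\cV\ \Big|\ \sum_{j=1}^Kq_j\lb_j(V)\ne0\Big\},\\
\cC_k&=\{(V,W)\in\cV\times\cW\mid \lb_k(V)\text{ is simple and }\beta_k(V,W)\ne0\}.
\end{align*}
These countably many sets are open, by (F2) and Lemma~\ref{lem:beta}. Only density remains to be proved.

\section{Fitness for control is generic in the pair $(V,W)$}\label{s:pair}

We begin with generic simplicity, which is known \cite{Alb,CH}.

\begin{prop}\label{pr:simple}
For each $k$, the set of $V\in\cV$ such that $\lb_k(V)$ is simple is open and dense.
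\end{prop}

\begin{proof}
Openness follows from (F2). In a given nonempty open set, choose $V$ minimizing the multiplicity $m$ of $\lb_k(V)$. By minimality, the $m$ eigenvalues of $H_{V+th}$ near $\lb_k(V)$ coincide for small $t$. Hence $\nu_1=\dots=\nu_m$ in (F2), for every $h$. If $m\ge2$, two real orthonormal functions $y_1,y_2$ in the eigenspace then satisfy $\int hy_1y_2=\int h(y_1^2-y_2^2)=0$ for every $h$. So $y_1y_2=y_1^2-y_2^2=0$, which forces $y_1=0$, a contradiction.
\end{proof}

\begin{prop}\label{pr:nonres}
For each $q\in\R^K\setminus\{0\}$, the set $\cO_q$ is dense in $\cV$. In particular, the spectrum of $H_V$ is non-resonant for generic $V\in\cV$.
\end{prop}

The proof uses the response of an eigenfunction to an oscillating perturbation. Fix a real $\chi\in C_c^\infty(\Om)$ and an index $l\in\{1,\dots,d\}$, and set
\[
e_n=e^{inx_l},\qquad g_n=\chi e_n,\qquad h_n=-\Delta g_n,\qquad p_n=|\nabla g_n|^2-\Delta(\chi^2).
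\]
What matters about $p_n$ is that it does not depend on the eigenfunction.

\begin{lem}\label{lem:osc}
Let $V\in\cV$ and let $\lb_j(V)$ be simple. As $n\to\infty$, one has $\int h_n\phi_j^2\to0$ and
\[
\scal{h_n\phi_j}{R_j(h_n\phi_j)}=\int p_n\phi_j^2+4\int\chi^2(\partial_l\phi_j)^2+o(1).
\]
\end{lem}

\begin{proof}
Drop the index $j$, and let $A=H_V-\lb$ and $\Pi=RA$. By the Riemann--Lebesgue lemma, $\int h_n\phi^2=-\int e_n\chi\Delta(\phi^2)\to0$.

With $f_n=\nabla g_n\cdot\nabla\phi$, the product rule gives $h_n\phi=A(g_n\phi)+2f_n$. Hence
\begin{equation}\label{eq:three}
\scal{h_n\phi}{R(h_n\phi)}=\scal{g_n\phi}{A(g_n\phi)}+4\operatorname{Re}\scal{\Pi(g_n\phi)}{f_n}+4\scal{f_n}{Rf_n}.
\end{equation}
The first term equals $-\int\bar g_n\dive(\phi^2\nabla g_n)=\int|\nabla g_n|^2\phi^2$. In the second, removing $\Pi$ costs $o(1)$, because $\scal{\phi}{f_n}=\frac12\int h_n\phi^2\to0$ and $g_n\phi$ is bounded in $L^2$. Moreover,
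\[
4\operatorname{Re}\scal{g_n\phi}{f_n}=\int\nabla(\chi^2)\cdot\nabla(\phi^2)=-\int\Delta(\chi^2)\,\phi^2 .
\]
So the first two terms add up to $\int p_n\phi^2+o(1)$.

For the third term, let $F=\chi\partial_l\phi$, a compactly supported $H^1$ function, and $z_n=\frac in e_nF$. Up to $O(1/n)$ in $L^2$, the vector $\nabla z_n$ has the single nonzero component $-e_nF$, in direction $l$. Therefore $z_n$ is bounded in $\cD$ and
\[
\scal{z_n}{Az_n}\to\int F^2,\qquad Az_n=\partial_l(e_nF)+O(1/n)\quad\text{in }\cD^*.
\]
On the other hand,
\[
f_n=\partial_l(e_nF)+e_n(\nabla\chi\cdot\nabla\phi-\partial_lF).
\]
The last term tends to zero weakly in $L^2$, hence in norm in $\cD^*$, since the embedding $L^2\subset\cD^*$ is compact. Thus $f_n=Az_n+o(1)$ in $\cD^*$, and
\[
\scal{f_n}{Rf_n}=\scal{z_n}{Az_n}+o(1)=\int F^2+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:nonres}]
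Suppose that $\sum_{j=1}^Kq_j\lb_j=0$ on a nonempty open set $O\subset\cV$. By Proposition~\ref{pr:simple}, we may assume that $\lb_1,\dots,\lb_K$ are simple on $O$. We prove by induction on $r\ge0$ that
\[
S_r:=\sum_{j=1}^Kq_j\lb_j^r\phi_j^2=0\qquad\text{for all }V\in O .
\]
Differentiating the assumed relation gives $\int hS_0=0$ for all $h$, so $S_0=0$.

Assume that $S_r=0$ on $O$. Fix $V\in O$, and put $c_j=q_j\lb_j^r$ and $c_j'=rq_j\lb_j^{r-1}$ (with $c'_j=0$ if $r=0$). By (F3), differentiating $S_r$ in the direction $h$ gives
\[
\sum_jc_j'\Big(\int h\phi_j^2\Big)\phi_j^2=2\sum_jc_j\,\phi_jR_j(h\phi_j)\qquad\text{in }L^1(\Om).
\]
This identity is linear in $h$, so it also holds for complex $h$. Take $h=h_n$, multiply by $\bar h_n$ and integrate. By Lemma~\ref{lem:osc}, the left side tends to zero, while the right side is
\[
2\int p_nS_r+8\int\chi^2\sum_jc_j(\partial_l\phi_j)^2+o(1).
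\]
Since $S_r=0$, and $\chi$ and $l$ are arbitrary, we get $\sum_jc_j|\nabla\phi_j|^2=0$. The eigenvalue equations now give
\[
0=\tfrac12\Delta S_r=\sum_jc_j|\nabla\phi_j|^2+VS_r-S_{r+1}=-S_{r+1},
\]
which completes the induction.

Integrating $S_r$, we obtain $\sum_jq_j\lb_j^r=0$ for all $r\geq0$. The $\lb_j$ are distinct, so their Vandermonde matrix is invertible and $q=0$, a contradiction.
\end{proof}

\begin{theorem}\label{th:pair}
Condition \eqref{star} is generic in $\cV\times\cW$. In particular, for every $U$, the triple $(\Om,V,W)$ is fit for control for generic $(V,W)\in\cZ(U)$.
\end{theorem}

\begin{proof}
The sets $\cO_q\times\cW$ are dense by Proposition~\ref{pr:nonres}. To approximate a pair by elements of $\cC_k$, first make $\lb_k(V)$ simple by Proposition~\ref{pr:simple}. If then $\beta_k(V,W)=0$, replace $W$ by $W+t\sgn\phi_k$ with $t\ne0$ small; the coupling becomes $t\int\phi_1|\phi_k|\ne0$.
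\end{proof}

This contains \cite[Theorem 3.4]{MS}.

\section{Genericity in each potential separately}\label{s:single}

Both remaining results come from the next lemma, which determines when $\beta_k$ and its derivative \eqref{eq:dbeta} can vanish together.

\begin{lem}\label{lem:rigid}
Let $(V,W)\in\cV\times\cW$, $k\ge2$ and $s\in\R$. Suppose that real functions $a,b\in\cD$ satisfy
\[
(H_V-\lb_1)a=W\phi_k,\qquad(H_V-\lb_k)b=W\phi_1,\qquad\phi_1a+\phi_kb=s\phi_1\phi_k .
\]
Then $s=0$ and $W$ is constant.
\end{lem}

\begin{proof}
Set $\mu=\lb_k-\lb_1>0$, $g=b/\phi_1$ and $X=\phi_1\nabla g$. By (F1), $g\in W^{2,p}_\loc$ for all $p<\infty$. We have $b=g\phi_1$ and $a=(s-g)\phi_k$, so the first two equations read
\begin{align}
W\phi_k&=\mu(s-g)\phi_k+\phi_k\Delta g+2\nabla\phi_k\cdot\nabla g,\label{eq:a}\\
W\phi_1&=-\mu g\phi_1-\phi_1\Delta g-2\nabla\phi_1\cdot\nabla g.\label{eq:b}
\end{align}
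Multiply \eqref{eq:a} by $\phi_1$ and \eqref{eq:b} by $\phi_k$, and subtract. This eliminates $W$ and leaves $\dive(\phi_kX)=-\frac{\mu s}2\phi_1\phi_k$. With $w=|\phi_k|$, we can write this as
\begin{equation}\label{eq:div}
\dive X=-\frac{X\cdot\nabla w}{w}-\frac{\mu s}{2}\phi_1\qquad\text{a.e. on }\{w>0\}.
\end{equation}

We note that $X\in L^2(\Om)$. Indeed, for real $y\in C_c^\infty(\Om)$, testing the equation of $\phi_1$ with $y^2/\phi_1$ gives the ground state identity
\[
\int\phi_1^2\,|\nabla(y/\phi_1)|^2=\int|\nabla y|^2+(V-\lb_1)y^2,
\]
and it suffices to let $y\to b$ in $\cD$ and apply Fatou's lemma.

To integrate \eqref{eq:div} by parts, choose real $\eta_n\in C_c^\infty(\Om)$ converging to $\phi_k$ in $H^1$ and almost everywhere, and set $v_n=\min(|\eta_n|,w)$. These functions are Lipschitz with compact support, satisfy $0\le v_n\le w$, and converge to $w$ in $H^1$ and almost everywhere. Put $v_n/w=0$ where $w=0$. Since $\nabla w=0$ almost everywhere on that set, dominated convergence gives $(v_n/w)\nabla w\to\nabla w$ in $L^2$. For a bounded $\theta\in C^1(\Om)$, the identity $\int\dive(v_n\theta X)=0$ and \eqref{eq:div} therefore yield
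\begin{equation}\label{eq:test}
\int v_n\Big(X\cdot\nabla\theta-\frac{\mu s}2\phi_1\theta\Big)=\int\theta X\cdot\Big(\frac{v_n}w\nabla w-\nabla v_n\Big)\longrightarrow0 .
\end{equation}

Taking $\theta=1$ gives $\mu s\int w\phi_1=0$, so $s=0$. Taking next $\theta=\arctan g$ and using Fatou's lemma, we get
\[
\int w\,\phi_1\frac{|\nabla g|^2}{1+g^2}=0 .
\]
Thus the continuous field $\nabla g$ vanishes on $\{w>0\}$, which is dense by (F1). As $\Om$ is connected, $g$ is constant, and \eqref{eq:b} gives $W=-\mu g$.
\end{proof}

\begin{prop}\label{pr:couple}
Let $(V,W)\in\cV\times\cW$, $k\ge2$ and $s\in\R$. If $s\neq0$ or $W$ is non-constant, then $(V+h,W+sh)\in\cC_k$ for some arbitrarily small $h\in L^\infty(\Om)$.
\end{prop}

\begin{proof}
Perturbations of this form preserve the hypothesis, so by Proposition~\ref{pr:simple} we may assume that $\lb_k(V)$ is simple. If $\beta_k(V,W)\ne0$, take $h=0$. Otherwise $W\phi_k\perp\phi_1$ and $W\phi_1\perp\phi_k$, so the functions $a=R_1(W\phi_k)$ and $b=R_k(W\phi_1)$ satisfy the first two equations of Lemma~\ref{lem:rigid}. By that lemma, they cannot satisfy the third. Hence the derivative \eqref{eq:dbeta} is nonzero for some $h$, and $(V+th,W+tsh)\in\cC_k$ for small $t\ne0$.
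\end{proof}

\subsection{Fitness for control is generic in $V$}

\begin{theorem}\label{th:V}
Let $W\in\cW$ be non-constant. For generic $V\in\cV$, the pair $(V,W)$ satisfies \eqref{star}, and so $(\Om,V,W)$ is fit for control.
\end{theorem}

\begin{proof}
The open sets $\cO_q$ are dense by Proposition~\ref{pr:nonres}. The open sets $\{V\mid(V,W)\in\cC_k\}$ are dense by Proposition~\ref{pr:couple} with $s=0$.
\end{proof}

In \cite[Theorem 4.2]{MS}, $V$ ranges over the potentials for which $|W|/(1+|V|)$ is bounded. This set is stable under bounded perturbations, hence open in $\cV$, so that statement follows. The assumption on $W$ cannot be dropped, since a constant $W$ couples no two eigenfunctions.

\begin{corol}\label{cor:V}
Let $W\in\cW$ be non-constant and let $U$ have nonempty interior. Then $(\Om,V,W,U)$ is effective for generic $V\in\cV(W,U)$.
\end{corol}

\begin{proof}
For $u$ in the interior of $U$, the map $V\mapsto V+uW$ from $\cV(W,U)$ to $\cV$ is continuous and open. Apply Theorem~\ref{th:V}.
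\end{proof}

\subsection{Effectiveness is generic in $W$}

When $V$ is fixed, its spectrum may be resonant, and the control has to be shifted.

\begin{theorem}\label{th:W}
Let $V\in\cV$, let $U$ have nonempty interior, and let $u\ne0$ be an interior point of $U$. For generic $W\in\cW(V,U)$, the pair $(V+uW,W)$ satisfies \eqref{star}, and so $(\Om,V,W,U)$ is effective.
\end{theorem}

\begin{proof}
The map $W\mapsto V+uW$ from $\cW(V,U)$ to $\cV$ is continuous and open, so the preimage of each $\cO_q$ is open and dense. The set $\{W\in\cW(V,U)\mid(V+uW,W)\in\cC_k\}$ is open. Replacing $W$ by $W+h/u$ adds $(h,h/u)$ to the pair $(V+uW,W)$, so this set is dense by Proposition~\ref{pr:couple} with $s=1/u$.
\end{proof}

This contains \cite[Proposition 4.6]{MS}.

\begin{rem}
Condition \eqref{star} also implies the two spectral requirements in \cite[Condition~2.2]{Ner}. Their genericity in the present setting was suggested in \cite[Remark 4.7]{MS}, and it follows from Theorems~\ref{th:pair}, \ref{th:V} and \ref{th:W}, with $V+uW$ in place of $V$ in the last case. The controllability theorem of \cite{Ner} has further assumptions of smoothness and boundedness, which we do not address.
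\end{rem}

\section{Conclusion}\label{s:concl}

Let $U$ have nonempty interior. By Theorem~\ref{th:crit}, Corollary~\ref{cor:V} and Theorem~\ref{th:W}, system \eqref{eq:main} is approximately controllable in the sense of density matrices for generic $V\in\cV(W,U)$ whenever $W\in\cW$ is non-constant, and for generic $W\in\cW(V,U)$ whenever $V\in\cV$. The proofs use the freedom to perturb a potential everywhere in $\Om$. They therefore do not settle the question, raised in \cite{MS}, of genericity with respect to $\Om$ when both potentials are fixed.

\begin{thebibliography}{99}

\bibitem{Agm} S.~Agmon, \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}, Princeton University Press, 1982.

\bibitem{Alb} J.~H. Albert, Genericity of simple eigenvalues for elliptic PDE's, \emph{Proc. Amer. Math. Soc.} 48 (1975), 413--418.

\bibitem{BCN} H.~Berestycki, L.~Caffarelli and L.~Nirenberg, Further qualitative properties for elliptic equations in unbounded domains, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} 25 (1997), 69--94.

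\bibitem{BCCS} U.~Boscain, M.~Caponigro, T.~Chambrion and M.~Sigalotti, A weak spectral condition for the controllability of the bilinear Schr\"odinger equation with application to the control of a rotating planar molecule, \emph{Comm. Math. Phys.} 311 (2012), 423--455.

\bibitem{CMSB} T.~Chambrion, P.~Mason, M.~Sigalotti and U.~Boscain, Controllability of the discrete-spectrum Schr\"odinger equation driven by an external field, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 26 (2009), 329--349.

\bibitem{CH} M.~Chatzakou and B.~Helffer, Generic simplicity for self-adjoint operators under bounded potential perturbations, arXiv:2605.31368, 2026.

\bibitem{CS} Y.~Chitour and M.~Sigalotti, Generic controllability of the bilinear Schr\"odinger equation on 1-D domains: the case of measurable potentials, \emph{Rend. Istit. Mat. Univ. Trieste} 48 (2016), 285--301.

\bibitem{FHL} O.~F\"urst, E.-M. Hekkelman and M.~Leimbach, Generic properties of the Laplace spectrum and eigenfunctions, arXiv:2610.40859, 2026.

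\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{Hol} A.~Holas, Exact asymptotic expression for the static dielectric function of a uniform electron liquid at large wave vector, in \emph{Strongly Coupled Plasma Physics}, Plenum, 1987.

\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.

\bibitem{MS} P.~Mason and M.~Sigalotti, Generic controllability properties for the bilinear Schr\"odinger equation, \emph{Comm. Partial Differential Equations} 35 (2010), 685--706; arXiv:0911.5650.

\bibitem{Ner} V.~Nersesyan, Global approximate controllability for Schr\"odinger equation in higher Sobolev norms and applications, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 27 (2010), 901--915; arXiv:0905.2438.

\bibitem{PS} Y.~Privat and M.~Sigalotti, The squares of the Laplacian-Dirichlet eigenfunctions are generically linearly independent, \emph{ESAIM Control Optim. Calc. Var.} 16 (2010), 794--805.

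\bibitem{RS} M.~Reed and B.~Simon, \emph{Methods of Modern Mathematical Physics IV: Analysis of Operators}, Academic Press, 1978.

\bibitem{Tey} M.~Teytel, How rare are multiple eigenvalues?, \emph{Comm. Pure Appl. Math.} 52 (1999), 917--934.

\bibitem{Val} N.~Valeev, Optimization inverse spectral problem for the Schr\"odinger operator on a compact graph, arXiv:2610.18081, 2026.

\end{thebibliography}

\end{document}
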